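# The Characteristic Width and the Natural Representation of Semi-Stationary Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Priestley's evolutionary spectrum depends on a choice of oscillatory family. The usual convention is to take a natural representation, that is, a family of largest characteristic width. In this paper, we ask which spectrum this convention selects. We consider smooth locally stationary processes whose transfer function is bounded away from zero and tends rapidly to the same limit in the past and the future. For these we express the limit of the rescaled width as a variational problem over random modulations. We then treat uniformly modulated processes $c(t)Y(t)$. If $c$ is non-negative and positive definite, the obvious family is natural. If the process is in the smooth class and $c^2$ is a constant minus a non-zero positive definite function, the limiting width solves a scalar equation. In that case every asymptotically natural spectrum stays at a positive time-averaged $L^1$ distance from $c^2f_Y$, and from the mean of every multitaper estimate whose window is short compared with the modulation. For sufficiently slowly modulated white noise of this type with band-limited variance, we find the width exactly and show that no natural representation exists.

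## I. INTRODUCTION

A non-stationary process can be written as a superposition of modulated sinusoids in many ways, and each way has its own evolutionary spectrum. Priestley [2] proposed to prefer the most slowly varying modulations. He measured slowness by the characteristic width of a family, called the supremum $B_X$ of these widths the characteristic width of the process, and called a maximizing family a *natural representation*.

Xiang, Ding and Tarokh [1] base their analysis of the multitaper method on this convention. They assume that a natural representation exists, take its spectrum as the target of estimation, and state their error bounds in terms of $B_X$. Their examples are uniformly modulated processes $X(t)=c(t)Y(t)$. For these they use the obvious family $\mathcal F_Y$, its spectrum $c^2(t)f_Y(w)$, and the inequality $B_X\ge B_{\mathcal F_Y}$. This suggests a question: *is $c^2(t)f_Y(w)$ the spectrum of the natural representation, at least when $c$ varies slowly?*

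An answer requires the value of $B_X$. Priestley [3] computed $B_{\mathcal F_Y}$ for a Gaussian envelope, which bounds $B_X$ from below. Mélard [4] illustrated the theory on worked examples, and [1] credits him with showing how hard $B_X$ is to determine. Other authors avoid the optimization. Mélard and Herteleer-de Schutter [5] select a spectrum through the Wold–Cramér decomposition and bound the bias without using $B_X$. Dahlhaus [6], [7] obtains a unique spectrum by rescaling time. We know of no earlier formula for $B_X$ on a general class of processes, nor of a comparison between the maximizing families and the spectrum of Dahlhaus.

In this work, we give such a formula in the limit of slow variation, and we find that the answer depends on the shape of $c$. It is yes for a Gaussian peak. It is no for a Gaussian dip in the variance. There a nearly optimal family modulates each frequency almost periodically, with a period that varies rapidly from one frequency to another, and the dip appears only after averaging over frequency.

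Section II fixes the definitions, and Section III states the results. Section IV proves the variational formula. Section V applies it to uniformly modulated processes, and Section VI treats the existence of a natural representation.

### A. Notation

We identify the circle $\mathbb T$ with $[-\pi,\pi)$. Let $h$ be a function on $\mathbb Z$ or $\mathbb R$ with $h(x)=\int e^{ivx}dH(v)$, where $H$ is a finite complex measure on $\mathbb T$ or $\mathbb R$, respectively. We call $H$ the *transform* of $h$ and write
$$\|h\|\triangleq\int|dH(v)|,\qquad \langle h\rangle\triangleq\int|v|\,|dH(v)|.$$
Then $\|gh\|\le\|g\|\|h\|$ and $\langle gh\rangle\le\langle g\rangle\|h\|+\|g\|\langle h\rangle$. On $\mathbb R$ we have $\langle h\rangle=\|h'\|$, and the sequence $h_T(t)=h(t/T)$ satisfies $\|h_T\|\le\|h\|$ and $T\langle h_T\rangle\le\langle h\rangle$.

Let $\mathcal A$ consist of the functions on $\mathbb R$ with $\langle h\rangle<\infty$ whose transform is a multiple of $\delta_0$ plus an integrable density $\hat h$. With the norm $\|h\|+\langle h\rangle$, it is a separable Banach algebra on which translation is continuous.

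## II. EVOLUTIONARY SPECTRA FRAMEWORK

### A. Families and Their Widths

Let $\{X(t),t\in\mathbb Z\}$ have mean zero and covariance $R(s,t)=\mathsf E[X(s)\overline{X(t)}]$. A *family* $\mathcal F$ for $X$ consists of a finite measure $\mu$ on $\mathbb T$ and measurable functions $A_t(w)$, with $A_0\equiv1$, such that
$$R(s,t)=\int e^{iw(s-t)}A_s(w)\overline{A_t(w)}\,d\mu(w).\tag{1}$$
Each sequence $A(w)=(A_t(w))_{t\in\mathbb Z}$ must have a transform $H_w$ whose modulus is maximal at the origin. By Karhunen's theorem [8], (1) is equivalent to $X(t)=\int e^{iwt}A_t(w)dZ(w)$, where $Z$ has orthogonal increments and $\mathsf E|dZ|^2=d\mu$, on an enlarged probability space if necessary.

The evolutionary spectrum of $\mathcal F$ is $|A_t|^2d\mu$. When $\mu$ is absolutely continuous, we denote the density of this spectrum by $f_t(w)$. The characteristic widths are
$$B_{\mathcal F}=\Big(\sup_w\langle A(w)\rangle\Big)^{-1},\qquad B_X=\sup_{\mathcal F}B_{\mathcal F},$$
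and $\mathcal F$ is *natural* if $B_{\mathcal F}=B_X$.

*Remark 1:* Our upper bounds on $B_X$ use neither the maximum condition nor absolute continuity. The families we construct have $\mu$ absolutely continuous, and each $H_w$ is a non-zero atom at the origin plus a density. The results therefore hold with or without either requirement. We normalize $H_w$ as in [2]; the displayed definition in [1] differs by a factor $2\pi$.

### B. Slowly Varying and Uniformly Modulated Processes

Let $\mathcal E$ be the class of smooth functions $p(u,w)$ on $\mathbb R\times\mathbb T$ for which there is a smooth $p_\infty(w)$ such that $p-p_\infty$ and all its derivatives decay faster than any power of $|u|$, uniformly in $w$. Following [6], we consider, for $T\ge1$ and $t\in\mathbb Z$,
$$X_T(t)=\int e^{iwt}\Phi(t/T,w)\,dZ_0(w),\qquad \Phi\in\mathcal E,\quad\inf|\Phi|>0,\tag{2}$$
where $Z_0$ has orthogonal increments and $\mathsf E|dZ_0|^2=dw$. The spectrum of Dahlhaus is $S(u,w)\triangleq|\Phi(u,w)|^2$. Families $\mathcal F_T$ for $X_T$ are called *asymptotically natural* if $B_{\mathcal F_T}/B_{X_T}\to1$. This covers natural representations, as well as the nearly optimal families that replace them when the supremum is not attained.

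A *uniformly modulated process* is $X(t)=c(t)Y(t)$, where $Y$ is stationary with mean zero and variance $\sigma_Y^2>0$, $c(0)\ne0$, and the transform of $c$ has its maximum modulus at the origin. The family $\mathcal F_Y$ has $A_t(w)=c(t)/c(0)$. Within the model (2), these processes take the form
$$X_T(t)=c(t/T)Y(t),\qquad c\in\mathcal E,\quad\inf c>0,\quad c(0)=1,\tag{3}$$
where $Y$ has a smooth positive spectral density $f_Y$.

## III. STATEMENTS OF THE MAIN RESULTS

For $b\ge0$, let
$$\mathcal K_b\triangleq\{a\in C^1(\mathbb R;\mathbb C):a(0)=1,\ \|a'\|\le b\}.$$
Its elements are $b$-Lipschitz, and $a(u)-1$ is the integral of $(e^{ivu}-1)/(iv)$ against the transform of $a'$. This kernel is continuous in $v$ and vanishes at infinity. By the Banach–Alaoglu theorem, $\mathcal K_b$ is therefore compact for locally uniform convergence. For a positive function $g$, define
$$\beta(g)\triangleq\inf\Big\{b:\text{some random }a\in\mathcal K_b\text{ has }\mathsf E|a(u)|^2=\frac{g(u)}{g(0)}\text{ for all }u\Big\}.$$
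By compactness, a finite infimum is attained.

*Theorem 1:* For the process (2),
$$\lim_{T\to\infty}\frac{T}{B_{X_T}}=\beta^*\triangleq\sup_w\beta\big(S(\cdot,w)\big).$$

In particular, the limit does not depend on the phase of $\Phi$. The next result concerns the optimality of the obvious family.

*Theorem 2:*

(a) Let $X(t)=c(t)Y(t)$ be any uniformly modulated process such that $c\ge0$ and $c(t_0+\cdot)$ is positive definite for some integer $t_0$. Then $B_X=B_{\mathcal F_Y}$.

(b) In the model (3), suppose that $c$ is even and $\hat c\neq0$ almost everywhere. Then $B_{X_T}/B_{\mathcal F_Y}\to1$ if and only if $c$ is positive definite.

We call the envelope in (3) a *trough* if
$$c^2(u)=1+\int_0^\infty(1-\cos vu)\,\nu(v)\,dv,\qquad\nu\ge0,\quad0<\int\nu<\infty.$$
Equivalently, $c_\infty^2-c^2$ is a non-zero positive definite function. For a trough, let $\alpha$ be the unique positive solution of
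$$\int_0^\infty\frac{v^2\,\nu(v)}{2\alpha(v+\alpha)}\,dv=1.\tag{4}$$
Let $V$ be a random variable whose density is the integrand in (4), and put
$$G_v(u)\triangleq1+\frac{2\alpha(v+\alpha)}{v^2}(1-\cos vu).$$

*Theorem 3:* In the model (3), let $c$ be a trough. Then $T/B_{X_T}\to\alpha$. Moreover, take any asymptotically natural families and draw $w$ from $\mu_T/\sigma_Y^2$. Then the finite-dimensional distributions of $u\mapsto|A_{\lfloor Tu\rfloor}(w)|^2$ converge to those of $G_V$.

For $\mathcal F_Y$, the corresponding limit is the non-random function $c^2$. To compare with estimation, recall the multitaper estimate of [1],
$$\hat f_t^K(w)=\frac1K\sum_{k=0}^{K-1}\Big|\sum_s g_k(s-t)X_T(s)e^{-iws}\Big|^2,$$
where the tapers have length $N$, are centered at $0$, and satisfy $2\pi\sum_s|g_k(s)|^2=1$.

*Corollary 1:* In the model (3), let $c$ be a trough and let $I$ be a bounded interval of positive length. There is $d=d(c,I)>0$ such that, for all asymptotically natural families with densities $f_t$ and all $h_T\in L^1(\mathbb T)$,
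$$\liminf_{T\to\infty}\int_I\int_{\mathbb T}\big|f_{\lfloor Tu\rfloor}(w)-c^2(u)h_T(w)\big|\,dw\,du\ge d\,\sigma_Y^2.\tag{5}$$
This applies in particular to $h_T=f_Y$. The same bound holds with $\mathsf E[\hat f^K_{\lfloor Tu\rfloor}(w)]$ in place of $c^2(u)h_T(w)$, for any tapers with $N=o(T)$.

*Theorem 4:* In the model (3), let $Y$ be white noise and let $c$ be a trough for which $\nu$ has bounded support. For all sufficiently large $T$, we have $B_{X_T}=T/\alpha$ exactly, and $X_T$ has no natural representation.

The proofs have three ingredients. First, the distribution of the modulations over frequency has a weak limit, which is a Young measure [9]. Second, a random modulation can be converted into one family that reproduces the covariance exactly. We pass through a sum of uncorrelated oscillatory processes, a class studied by Battaglia [10], and then merge the summands. Third, two convexity inequalities certify optimality. The one behind Theorem 2(a) is a relative of the diamagnetic inequality for $\sqrt{-\Delta}$ [11, Ch. 7]. The one behind Theorems 3 and 4 uses the negative definiteness of $v^2/(|v|+\alpha)$, an instance of the theory of complete Bernstein functions [12].

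## IV. LIMIT OF THE CHARACTERISTIC WIDTH

### A. From Families to Random Modulations

Given a family $\mathcal F_T$ for $X_T$, set
$$a_{T,w}(u)\triangleq\int_{[-\pi,\pi)} e^{ivTu}dH_w(v).$$
Then $a_{T,w}(t/T)=A_t(w)$ and $a_{T,w}\in\mathcal K_{T/B_{\mathcal F_T}}$. The map $w\mapsto a_{T,w}$ is measurable, because $v\mapsto e^{ivTu}$ is a bounded pointwise limit of trigonometric polynomials. Let $\Pi_T$ be the image of $\mu_T$ under $w\mapsto(w,a_{T,w})$.

*Proposition 1:* Suppose that $T/B_{\mathcal F_T}\to b<\infty$ along a sequence $T\to\infty$. Then a subsequence of $\Pi_T$ converges weakly to a measure $\Pi$ on $\mathbb T\times\mathcal K_b$ with
$$\int e^{iwk}|a(u)|^2d\Pi(w,a)=\int e^{iwk}S(u,w)\,dw,\qquad k\in\mathbb Z,\ u\in\mathbb R.\tag{6}$$
Moreover, $b\ge\beta^*$.

*Proof:* The masses $R_T(0,0)$ are constant. For every $b'>b$, the measures are eventually carried by the compact set $\mathbb T\times\mathcal K_{b'}$. This gives the limit $\Pi$. For $t=\lfloor Tu\rfloor$, (1) reads
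$$R_T(t,t-k)=\int e^{iwk}a(t/T)\,\overline{a((t-k)/T)}\,d\Pi_T.$$
The integrand tends uniformly to $e^{iwk}|a(u)|^2$. By (2), the left side tends to $\int e^{iwk}S(u,w)dw$. This proves (6).

Taking $u=0$ shows that $\Pi$ disintegrates as $S(0,w)\,dw\,P_w(da)$, with probability measures $P_w$ on $\mathcal K_b$. By (6), for almost every $w$,
$$\int|a(u)|^2P_w(da)=S(u,w)/S(0,w)$$
for all rational $u$, and hence for all $u$. Any other $w$ is a limit of such points, and a weak limit point of their laws satisfies the same identity at $w$. Thus $b\ge\beta^*$. ∎

### B. From Random Modulations to Families

We begin by localizing a modulation in time. Below, $ug'$ denotes the function $u\mapsto ug'(u)$.

*Lemma 1:* If $a\in\mathcal K_b$ and $g\in C_c^\infty(\mathbb R)$, then $ag\in\mathcal A$ and
$$\|ag\|\le\|g\|+b\|ug\|,\qquad\langle ag\rangle\le b\|g\|+\|g'\|+b\|ug'\|.$$

*Proof:* The function $z(u)=(a(u)-1)/u=\int_0^1a'(su)ds$ has $\|z\|\le b$. Now use $ag=g+z\cdot ug$ and $(ag)'=a'g+g'+z\cdot ug'$. ∎

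Let $\mathcal W$ be the Banach algebra of functions $p(u,w)=\sum_kp_k(u)e^{-ikw}$ with $\|p\|_{\mathcal W}=\sum_k\|p_k\|_{\mathcal A}<\infty$. It contains $\mathcal E$. A subscript $L$ will denote dilation in $u$, as in $q_L(u,w)=q(u/L,w)$.

*Lemma 2:* Let $b>\beta^*$. There is a real $q\in\mathcal E$ with $\inf q>0$ and the following property. For every $\delta>0$ and all sufficiently large $L$,
$$\Big\|S-q_L^2-\sum_{j}|\psi_j(u)|^2r_j(w)\Big\|_{\mathcal W}<\delta\tag{7}$$
for finitely many non-negative trigonometric polynomials $r_j$ and compactly supported $\psi_j\in\mathcal A$ with $\psi_j(0)=1$ and $\langle\psi_j\rangle<b$. If $S$ does not depend on $w$, then $q$ and the $r_j$ can be chosen not to depend on $w$.

*Proof:* Fix a real, even, positive definite $\kappa_0\in C_c^\infty$ with $\kappa_0(0)=1$, and form the logarithmic cutoff
$$\kappa(u)=\frac1\Lambda\int_0^\Lambda\kappa_0(ue^{-s})\,ds.$$
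Then $\|\kappa\|=\kappa(0)=1$, $\|\kappa'\|\le\|\kappa_0'\|/\Lambda$, and $u\kappa'(u)=(\kappa_0(u)-\kappa_0(ue^{-\Lambda}))/\Lambda$.

The norm $\|g\|_*=\|g\|+\|g'\|+\|ug'\|$ is submultiplicative, and $\|\kappa_L\|_*\le1+O(1/\Lambda)$ uniformly in $L\ge1$. For small $\eta\in(0,\inf S)$ and $\lambda\in\mathbb T$, put
$$g_\lambda=\kappa_L\,\big(1-\eta/S(\cdot,\lambda)\big)^{1/2}.$$
By the binomial series, the second factor has $\|\cdot\|_*\le1+O(\eta)$, uniformly in $\lambda$.

Choose $\epsilon\in(0,1)$ with $\beta^*(1+\epsilon)+2\epsilon<b(1-\epsilon)$. Then fix $\Lambda$ and $\eta$ so that $\|g_\lambda\|_*\le1+\epsilon$ and $g_\lambda(0)\ge1-\epsilon$ for all $\lambda$ and all $L\ge1$. Since $\|g_\lambda\|\ge g_\lambda(0)$, we also have $\|g_\lambda'\|\le2\epsilon$. By Lemma 1, for every $a\in\mathcal K_{\beta^*}$ the function $\psi=ag_\lambda/g_\lambda(0)$ has $\psi(0)=1$ and $\langle\psi\rangle<b$.

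Let $\mathcal C\subset\mathcal W$ be the closure of the set of finite sums $\sum_j|\psi_j|^2r_j$ allowed in (7). It is a closed convex cone. We claim that $F\triangleq\kappa_L^2(S-\eta)$ lies in $\mathcal C$.

Fix $\lambda$ and take a random $a\in\mathcal K_{\beta^*}$ with $\mathsf E|a|^2=S(\cdot,\lambda)/S(0,\lambda)$. Then
$$F(\cdot,\lambda)=S(0,\lambda)\,g_\lambda(0)^2\,\mathsf E|\psi|^2.$$
This expectation is a Bochner integral in $\mathcal A$. Indeed, the integrand is bounded by Lemma 1, and it is measurable because point evaluations generate the Borel sets of the separable space $\mathcal A$. Hence $F(u,\lambda)r(w)\in\mathcal C$ for every non-negative trigonometric polynomial $r$. Take for $r$ the Fejér kernel centered at $\lambda$ and integrate over $\lambda$. This shows that the Fejér means of $F$ lie in $\mathcal C$. They converge to $F$ in $\mathcal W$, which proves the claim. If $S$ does not depend on $w$, we take $r=1$ and omit the Fejér means.

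Finally, set $q^2=\eta\kappa^2+S_\infty(1-\kappa^2)\ge\eta$. Then
$$S-q_L^2-F=(S-S_\infty)(1-\kappa_L^2).$$
The right side tends to $0$ in the Schwartz topology as $L\to\infty$, and hence in $\mathcal W$. ∎

The next lemma merges finitely many time-limited components into one family. It makes room for each of them by shifting an orthonormal sequence, as in Hilbert's hotel.

*Lemma 3:* Let $\gamma>0$, and suppose that
$$R(s,t)=\int e^{iw(s-t)}\theta_s(w)\overline{\theta_t(w)}\,dw+\sum_le^{iw_l(s-t)}\chi_l(s)\overline{\chi_l(t)},\tag{8}$$
where the following conditions hold.

1) The map $w\mapsto\theta(w)$ is continuous for $\|\cdot\|$. The transform of each $\theta(w)$ is a non-zero atom at the origin plus a density. Also $3\sup_w\langle\theta(w)\rangle<\gamma\inf_w|\theta_0(w)|$.
2) The sum is finite, and the $w_l\in(-\pi,\pi)$ are distinct. Each $\chi_l$ is finitely supported, and $\langle\chi_l\rangle<\gamma|\chi_l(0)|$.

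Then $R$ has a family of the kind described in Remark 1 with $B_{\mathcal F}\ge1/\gamma$.

*Proof:* Put $\phi_t(w)=e^{iwt}\theta_t(w)$. For small $\epsilon$, the intervals $J=(w_l,w_l+\epsilon]$ are disjoint. Outside them let $\tilde\phi_t=\phi_t$.

Fix $l$ and split $J$ into the intervals $J_n=(w_l+2^{-n-1}\epsilon,\,w_l+2^{-n}\epsilon]$, $n\ge0$. Let $\phi_t^{(n)}$ be the average of $\phi_t$ over $J_n$, and define
$$\tilde\phi_t(w)=\begin{cases}\phi_t(w)-\phi_t^{(0)}+|J_0|^{-1/2}e^{iw_lt}\chi_l(t),&w\in J_0,\\[2pt] \phi_t(w)-\phi_t^{(n)}+\sqrt2\,\phi_t^{(n-1)},&w\in J_n,\ n\ge1.\end{cases}$$
Removing the average on $J_n$ subtracts $|J_n|\phi_s^{(n)}\overline{\phi_t^{(n)}}$ from the inner product of $\phi_s$ and $\phi_t$. The constant added on $J_{n+1}$ restores this amount, since $2|J_{n+1}|=|J_n|$. The constant added on $J_0$ contributes the $l$th term of (8). Therefore $\int\tilde\phi_s\overline{\tilde\phi_t}\,dw=R(s,t)$.

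Let $\tilde\theta_t(w)=e^{-iwt}\tilde\phi_t(w)$. For $w\in J$, the transform of $t\mapsto e^{-iwt}\phi^{(n)}_t$ is the average, over $\lambda\in J_n$, of the transform of $\theta(\lambda)$ translated by $\lambda-w$. It is absolutely continuous, and its first absolute moment is at most $\sup\langle\theta\rangle+\epsilon\sup\|\theta\|$. Thus the transform of $\tilde\theta(w)$ is the atom of $\theta(w)$ plus a density.

Now let $\epsilon\to0$. Uniformly on $\bigcup_{n\ge1}J_n$, we have $\tilde\theta_0(w)=\sqrt2\,\theta_0(w_l)+o(1)$, and so
$$\frac{\langle\tilde\theta(w)\rangle}{|\tilde\theta_0(w)|}\le\frac{2+\sqrt2}{\sqrt2}\cdot\frac{\sup\langle\theta\rangle}{\inf|\theta_0|}+o(1)<\gamma.$$
On $J_0$ the term containing $|J_0|^{-1/2}$ dominates, and the ratio tends uniformly to $\langle\chi_l\rangle/|\chi_l(0)|<\gamma$. Outside the intervals the ratio is below $\gamma/3$. For small $\epsilon$, the required family is $A_t=\tilde\theta_t/\tilde\theta_0$ with $d\mu=|\tilde\theta_0|^2dw$. ∎

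*Proposition 2:* If $b>\beta^*$, then $B_{X_T}\ge T/b$ for all large $T$. If $\Phi$ does not depend on $w$, this holds for every $T$.

*Proof:* Consider matrices $M$ on $\mathbb Z\times\mathbb Z$ whose diagonals $M_k(t)=M(t,t-k)$ have transforms equal to a multiple of $\delta_0$ plus a density. Those with
$$\|M\|_T\triangleq\sum_k\big(\|M_k\|+T\langle M_k\rangle\big)<\infty$$
form a unital Banach algebra with isometric adjoint, because
$$(MM')_k(t)=\sum_jM_j(t)M'_{k-j}(t-j),\qquad(M^*)_k(t)=\overline{M_{-k}(t-k)}.$$
For $p\in\mathcal W$, let $[p]$ be the matrix with diagonals $p_k(t/T)$. Then $\|[p]\|_T\le\|p\|_{\mathcal W}$. Continuity of translation in $\mathcal A$ and dominated convergence give, for fixed $p,\tilde p\in\mathcal W$,
$$\|[p][\tilde p]-[p\tilde p]\|_T\to0,\qquad\|[p]^*-[\bar p]\|_T\to0.\tag{9}$$
By Parseval's identity, $R_T=2\pi[\Phi][\Phi]^*$.

Take $q$ from Lemma 2 and let $C=\max(\|q\|_{\mathcal W},\|1/q\|_{\mathcal W})$. For small $\delta$ and large $L$, to be fixed below, take $\psi_j,r_j$ as in (7). Put $P=[q_L]$ and
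$$\Delta=\frac{R_T}{2\pi}-PP^*-\sum_j[\psi_j][r_j][\psi_j]^*.$$
This matrix is Hermitian. By (7) and (9), $\|\Delta\|_T<\delta$ for large $T$.

Dilation by $L\ge1$ does not increase the norm of $\mathcal W$, so $\|P\|_T\le C$. By (9), $[1/q_L]$ is an approximate two-sided inverse of $P$, so $\|P^{-1}\|_T\le2C$ for large $T$. If $4C^2\delta<1$, the binomial series defines
$$M=P\big(\mathrm{Id}+P^{-1}\Delta(P^{-1})^*\big)^{1/2}.$$
It satisfies $MM^*=PP^*+\Delta$ and $\|M-P\|_T\le4C^3\delta$.

Let $\theta_t(w)=\sum_kM_k(t)e^{-ikw}$. Then $2\pi MM^*$ is the first term of (8), and $w\mapsto\theta(w)$ is continuous. Comparison with $q_L(t/T,w)$ gives
$$T\langle\theta(w)\rangle\le C/L+4C^3\delta.$$
It also shows that $\theta_0(w)$ and the atom of $\theta(w)$ at the origin both have modulus at least $\inf q-4C^3\delta$. Since $q$ and $C$ do not depend on $\delta$ or $L$, we can fix these two parameters so that condition 1) of Lemma 3 holds with $\gamma=b/T$.

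The remaining part of $R_T(s,t)$ is
$$\sum_j\psi_j(s/T)\overline{\psi_j(t/T)}\int e^{iw(s-t)}r_j(w)\,dw.$$
Only finitely many pairs $(s,t)$ contribute. For these, each integral equals its Riemann sum over any sufficiently fine equispaced grid. Choose disjoint grids for different $j$, avoiding $-\pi$, and discard the points where $r_j=0$. This gives the second term of (8), with each $\chi_l$ a positive multiple of some $\psi_j(\cdot/T)$. Condition 2) holds, and Lemma 3 applies.

If $\Phi$ does not depend on $w$, all these matrices are diagonal. The differences in (9) then vanish, and the argument works for every $T$. ∎

Proposition 1 gives $\liminf T/B_{X_T}\ge\beta^*$, and Proposition 2 gives $\limsup T/B_{X_T}\le\beta^*$. This proves Theorem 1.

## V. UNIFORMLY MODULATED PROCESSES

### A. Positive Definite Envelopes

*Proof of Theorem 2(a):* On $[-\pi,\pi]$ we have $|v|=\sum_k\lambda_k(1-e^{ikv})$, where the sum runs over all odd integers and $\lambda_k=2/(\pi k^2)$. Hence, for any family and any $w$,
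$$\Big|\sum_k\lambda_k\big(A_{t_0}(w)-A_{t_0+k}(w)\big)\Big|=\Big|\int|v|e^{ivt_0}dH_w(v)\Big|\le\frac1{B_{\mathcal F}}.$$
By (1), $A_t$ has norm $\sigma_Yc(t)$ in $L^2(\mu)$. In particular, the constant $1$ has norm $\sigma_Yc(0)$. Therefore
$$\frac{c(0)}{B_{\mathcal F}}\overset{(a)}{\ge}\sum_k\lambda_k\big(c(t_0)-c(t_0+k)\big)\overset{(b)}{=}\langle c\rangle=\frac{c(0)}{B_{\mathcal F_Y}},$$
where (a) is the triangle inequality in $L^2(\mu)$, and (b) holds because the transform of $c(t_0+\cdot)$ is a positive measure. ∎

Part (b) is proved in Appendix A.

**Example.** The Gaussian envelope $c(t)=e^{-(t-t_0)^2/2\tau^2}$ is the example of [3]; it is also used in [1], where the minus sign is omitted. For integer $t_0$ and every $Y$, Theorem 2(a) gives
$$B_X=\frac{c(0)}{\mathsf E[\operatorname{dist}(\xi/\tau,2\pi\mathbb Z)]},\qquad\xi\sim\mathcal N(0,1).$$
This equals $c(0)\,\tau\sqrt{\pi/2}$ up to a relative error exponentially small in $\tau^2$.

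### B. Troughs

Let $c$ be a trough, and put
$$m(v)\triangleq\frac{v^2}{|v|+\alpha},\qquad a_v(u)\triangleq1+\frac{\alpha}{|v|}(1-e^{ivu})\quad(v\ne0).$$
Then (4) says that $\int_0^\infty m\nu=2\alpha$. Also $a_v\in\mathcal K_\alpha$ and $|a_v|^2=G_{|v|}$. Since $\mathsf E[G_V]=c^2$, we obtain $\beta(c^2)\le\alpha$. The next lemma gives the converse and identifies the minimizers.

*Lemma 4:* Let $\Omega$ be a symmetric positive $\sigma$-finite measure on $\mathbb R$ with unbounded support. Suppose that
$$m_\Omega(v)\triangleq\int(1-\cos vu)\,d\Omega(u)\le m(v)\quad\text{for all }v,$$
with equality where $\nu(v)>0$. Let $a$ be a random element of $\mathcal K_\alpha$ with $\mathsf E|a|^2=c^2$ on the support of $\Omega$. Then, almost surely, $\|a'\|=\alpha$, and $a$ agrees on that support with some $a_v$ for which $m_\Omega(v)>0$.

*Proof:* Put $e_v(u)=(1-e^{ivu})/|v|$ and $e_0(u)=-iu$. Multiplying the transform of $a'$ by a unimodular function, we can write
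$$a=1+\int\zeta(v)e_v\,d\rho(v),$$
where $|\zeta|=1$ and $\rho$ is a positive measure of mass $\|a'\|\le\alpha$. For $v\ne0$,
$$\|e_v\|_{L^2(\Omega)}^2=\frac{2m_\Omega(v)}{v^2}\le\frac{2}{|v|+\alpha}.$$
By Fatou's lemma, the bound also holds for $v=0$. Define
$$Q(a)\triangleq\int\Big(\frac{|a(u)|^2+|a(-u)|^2}{2}-1\Big)d\Omega(u).$$
Reading $m_\Omega(v)/|v|$ as $0$ at $v=0$, we have
$$\begin{aligned}Q(a)&\overset{(a)}{=}2\int\frac{m_\Omega(v)}{|v|}\operatorname{Re}\zeta(v)\,d\rho+\|a-1\|_{L^2(\Omega)}^2\\&\overset{(b)}{\le}\int\frac{2|v|}{|v|+\alpha}\,d\rho+\alpha\int\frac{2}{|v|+\alpha}\,d\rho\\&=2\|a'\|\le2\alpha.\end{aligned}$$
Here (a) uses $|a|^2-1=2\operatorname{Re}(a-1)+|a-1|^2$ and the fact that the even part of $e_v$ is $(1-\cos vu)/|v|$. Step (b) uses the Cauchy–Schwarz inequality with respect to $\rho$.

The same estimates bound the integral of the absolute value of the integrand in $Q$. Fubini's theorem therefore gives
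$$\mathsf E[Q(a)]=\int(c^2-1)\,d\Omega=\int_0^\infty m_\Omega\nu=2\alpha.$$
So all the inequalities above are equalities almost surely, and in particular $\|a'\|=\alpha$.

Equality in Cauchy–Schwarz gives $a-1=\alpha\zeta(v)e_v$ in $L^2(\Omega)$ for $\rho$-almost every $v$. By continuity, this identity holds on the support of $\Omega$. Equality in the first term gives $\zeta(v)=1$ and $m_\Omega(v)=m(v)>0$ for $\rho$-almost every $v\ne0$.

It remains to exclude an atom of $\rho$ at $0$. In that case $|a(u)|\to\infty$ along the support of $\Omega$. Since $c$ is bounded, Fatou's lemma shows that this has probability zero. ∎

*Proof of Theorem 3:* Let $\Omega$ have the positive density
$$\Omega_0(u)=\frac1\pi\int_0^\infty\frac{x^3e^{-x|u|}}{x^2+\alpha^2}\,dx.\tag{10}$$
Since $\int(1-\cos vu)e^{-x|u|}du=2v^2/(x(x^2+v^2))$, we get
$$m_\Omega(v)=\frac{2v^2}{\pi}\int_0^\infty\frac{x^2\,dx}{(x^2+\alpha^2)(x^2+v^2)}=m(v).$$
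By Lemma 4, every random $a\in\mathcal K_\alpha$ with $\mathsf E|a|^2=c^2$ has $\|a'\|=\alpha$ almost surely. Hence $\beta(c^2)=\alpha$, and Theorem 1 gives $T/B_{X_T}\to\alpha$.

The lemma also gives $a=a_U$, where $U=-ia''(0)/a'(0)$ is a non-zero random variable. Thus
$$\mathsf E\Big[\frac{2\alpha}{m(U)}(1-\cos Uu)\Big]=\int_0^\infty(1-\cos vu)\nu(v)\,dv\quad\text{for all }u.$$
By uniqueness in the Lévy–Khintchine representation, $|U|$ has density $m\nu/(2\alpha)$. So $|a|^2$ has the law of $G_V$.

Now take asymptotically natural families. By Proposition 1, every subsequence of $\Pi_T$ has a weak limit point on $\mathbb T\times\mathcal K_\alpha$. By (6) with $k=0$, its normalized second marginal satisfies $\mathsf E|a|^2=c^2$. Hence $|a_{T,w}|^2$ converges in law to $G_V$. Finally, $A_{\lfloor Tu\rfloor}(w)=a_{T,w}(u)+O(1/T)$ uniformly. ∎

*Proof of Corollary 1:* Let $\varepsilon_T(u)$ be the inner integral in (5). Since $c\ge1$,
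$$\varepsilon_T(u)+\varepsilon_T(u')\ge\int\bigg|\frac{|A_{\lfloor Tu\rfloor}|^2}{c^2(u)}-\frac{|A_{\lfloor Tu'\rfloor}|^2}{c^2(u')}\bigg|\,d\mu_T.$$
The integrand is bounded uniformly in large $T$. By Theorem 3, the right side tends to $\sigma_Y^2D(u,u')$, where
$$D(u,u')=\mathsf E\bigg|\frac{G_V(u)}{c^2(u)}-\frac{G_V(u')}{c^2(u')}\bigg|.$$
Suppose that $D(u,u')=0$. Since $V$ has a density and $G_v$ is analytic in $v>0$, the difference vanishes for all $v>0$. Letting $v\to\infty$ gives $c(u)=c(u')$. Then $\cos vu=\cos vu'$ for all $v$, so $|u|=|u'|$.

Thus $D>0$ almost everywhere. Integration over $I^2$ and Fatou's lemma prove (5) with $d=(2|I|)^{-1}\iint_{I^2}D$.

For the multitaper estimate, replace $c(s/T)$ by $c(u)$ in each tapered sum. The error has second moment $O(N^2/T^2)$, because $c$ is Lipschitz and $f_Y$ is bounded. Hence, uniformly in $u$ and $w$,
$$\mathsf E[\hat f^K_{\lfloor Tu\rfloor}(w)]=c^2(u)h_T(w)+O(N/T),$$
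where $h_T\le\sup f_Y$ is the mean of the same estimate applied to $Y$. Now apply (5). ∎

**Example.** Let $c^2(u)=1+\Gamma(1-e^{-u^2/2})$ with $\Gamma\ge1$. This is a trough with $\int v^2\nu=\Gamma$, so (4) gives $\alpha\le\sqrt{\Gamma/2}$. On the other hand, $|v|=\pi^{-1}\int(1-\cos vu)u^{-2}du$, and $c(u)\ge u\sqrt{\Gamma/3}$ on $[0,1]$. Hence
$$\langle c\rangle\ge\frac2\pi\int_{\Gamma^{-1/2}}^1\frac{c(u)-1}{u^2}\,du\ge\frac{\sqrt\Gamma}{\pi}\Big(\frac{\ln\Gamma}{\sqrt3}-2\Big).$$
Since $T/B_{\mathcal F_Y}\to\langle c\rangle$ (see Appendix A), the limit of $B_{X_T}/B_{\mathcal F_Y}$ grows at least like $\ln\Gamma$. The bound $B_X\ge B_{\mathcal F_Y}$ can therefore lose an arbitrarily large factor.

## VI. NON-EXISTENCE OF A NATURAL REPRESENTATION

At a fixed $T$, the variance is prescribed only at integer times. We therefore need a measure $\Omega$ carried by the integers. The following lemma, proved in Appendix B, supplies one.

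*Lemma 5:* There is an absolute constant $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, some finite symmetric positive measure $\Omega$ with support $\mathbb Z\setminus\{0\}$ satisfies $m_\Omega\le m$ on $\mathbb R$, with equality on $[-1,1]$.

*Proof of Theorem 4:* Proposition 2 and the identity $\beta(c^2)=\alpha$ give $B_{X_T}\ge T/\alpha$ for every $T$. It remains to show that, for large $T$, no family has $B_{\mathcal F}\ge T/\alpha$.

Replacing $c$ by $c(\cdot/T)$ replaces $\nu$ by $T\nu(T\,\cdot)$ and $\alpha$ by $\alpha/T$. We may therefore assume that $T=1$, that $\nu$ vanishes outside $[0,1]$, and that $\alpha\le\alpha_0$. We also take $\sigma_Y=1$, so that $\mu$ is a probability measure.

Suppose that $B_{\mathcal F}\ge1/\alpha$. Apply Lemma 4 to $a_{1,w}$, with $w$ drawn from $\mu$ and $\Omega$ from Lemma 5. For $\mu$-almost every $w$ and all $t\in\mathbb Z$, we obtain
$$A_t(w)=1+x(w)-x(w)e^{iv(w)t},\qquad x(w)>0,\quad v(w)\in\mathbb T\setminus\{0\}.$$
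The functions $x$ and $v$ are measurable, since $e^{iv}=(A_2-A_1)/(A_1-1)$ and $x=(A_1-1)/(1-e^{iv})$. Next,
$$c^2(t)=1+2\int x(1+x)(1-\cos vt)\,d\mu.$$
Averaging over $t$ and using Fatou's lemma gives $\int x^2d\mu<\infty$.

Substitution in (1) now shows that $R(s,t)=\iint e^{i(\lambda s-\lambda't)}d\Sigma(\lambda,\lambda')$ for a finite signed measure $\Sigma$ on $\mathbb T^2$. This measure is carried by the diagonal, the graph $\{(w,w+v(w))\}$, and the transpose of that graph. Hence $\Sigma$ is singular with respect to area.

On the other hand, $R(s,t)=c^2(t)\mathbf 1\{s=t\}$. Since $\Sigma$ is determined by its Fourier coefficients, it equals a measure on the diagonal minus
$$\frac1{4\pi}\,\nu(|\lambda-\lambda'|)\,d\lambda\,d\lambda',$$
where the distance is taken on the circle. This term is non-zero and absolutely continuous, which is a contradiction. ∎

## VII. CONCLUDING REMARKS

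In this work, we determined the leading order of the characteristic width for the class (2), and we showed that maximizing the width need not select the expected spectrum. The discrepancy lies at fine frequency scales. By Proposition 1, the evolutionary spectra of any families with $T/B_{\mathcal F_T}$ bounded converge weakly to $S(u,w)\,dw$ at time $\lfloor Tu\rfloor$. Corollary 1 therefore reflects a defect of the target rather than of the multitaper method. Bias bounds such as those of [1] are better stated for a specified family that is smooth in frequency, with its own width in place of $B_X$.

Our results concern processes indexed by all of $\mathbb Z$, as in the definition of $B_X$. We have not determined whether Theorem 4 extends to colored noise, or for exactly which $S$ some asymptotically natural spectrum converges to $S$ in $L^1$.

## APPENDIX A
## PROOF OF THEOREM 2(b)

*Proof:* If $c$ is positive definite, part (a) applies for every $T$. Otherwise $\hat c(\pm v_0)<0$ for some $v_0>0$, because $\hat c$ is real, even and continuous, and $c_\infty>0$.

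Since $\hat c$ decays rapidly, aliasing is negligible and $T/B_{\mathcal F_Y}=T\langle c_T\rangle\to\langle c\rangle$. By Theorem 1, it suffices to find $a\in\mathcal A$ with $a(0)=1$, $|a|=c$ and $\langle a\rangle<\langle c\rangle$.

Define a continuous linear functional on $\mathcal A$ by
$$\ell(h)=\int|v|\operatorname{sgn}(\hat c(v))\,\hat h(v)\,dv.$$
Let $g(u)=\sqrt{c(u)}\,\kappa_0(u/L)\sin(v_0u/2)$, with $\kappa_0$ as in Lemma 2. As $L\to\infty$, the transform of $g^2/c$ concentrates to $\frac12\delta_0-\frac14(\delta_{v_0}+\delta_{-v_0})$, and $\ell(g^2/c)\to v_0/2$. Fix $L$ so that $\ell(g^2/c)>0$.

Next replace $\hat g$ by $\hat g\,\mathbf 1\{|\hat c|>\delta\}$. Since $\hat c\ne0$ almost everywhere, the change tends to $0$ in $\mathcal A$ as $\delta\to0$. For small $\delta$ we obtain a real odd $g\in\mathcal A$ such that $|\hat g|\le C|\hat c|$ for some $C$, and such that $h=g^2/c$ has $\ell(h)>0$.

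For small $\epsilon$, set
$$a=\sqrt{c^2-\epsilon^2g^2}+i\epsilon g=c+i\epsilon g-\tfrac12\epsilon^2h+O(\epsilon^4),$$
where the expansion holds in $\mathcal A$. Then $a(0)=1$ and $|a|=c$.

The function $i\hat g$ is real and odd, and $\hat c+i\epsilon\hat g$ has the sign of $\hat c$. Hence $\langle c+i\epsilon g\rangle=\langle c\rangle$. Since $\hat h$ is real, dominated convergence gives
$$\langle a\rangle=\langle c\rangle-\tfrac12\epsilon^2\ell(h)+o(\epsilon^2),$$
which is less than $\langle c\rangle$ for small $\epsilon$. ∎

## APPENDIX B
## PROOF OF LEMMA 5

*Proof:* Fix a smooth non-increasing function $\vartheta$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $v\ge0$,
$$m'(v)=1-\frac{\alpha^2}{(v+\alpha)^2},\qquad m''(v)=\frac{2\alpha^2}{(v+\alpha)^3}.$$
Let $\tilde m(v)=\int_0^{|v|}m'\vartheta$ for $|v|\le\pi$, extended periodically. This function is $C^2$, is at most $m$ everywhere, and equals $m$ on $[-1,1]$. Since $\tilde m(0)=0$, its Fourier series can be written as
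$$\tilde m(v)=\sum_{k\ne0}\Omega\{k\}(1-\cos kv),\qquad \pi k^2\,\Omega\{k\}=\int_0^\infty(m'\vartheta)'\cos kv\,dv.$$
The coefficients are symmetric and summable, and we must show that they are positive.

The density (10) satisfies $m''(v)=\int u^2\Omega_0(u)\cos vu\,du$. Fourier inversion gives $\int_0^\infty m''\cos kv\,dv=\pi k^2\Omega_0(k)$. With $y=(m'(\vartheta-1))'$, it follows that for $k\ge1$,
$$\pi k^2\,\Omega\{k\}=\int_0^\infty\frac{x^3e^{-x}}{x^2+\alpha^2k^2}\,dx+\int_0^\infty y(v)\cos kv\,dv.\tag{11}$$

For $\alpha\le1$, the first term is at least an absolute positive constant times $k^{-2}$. The function $y$ is smooth and vanishes on $[0,1]$, and it and its first three derivatives are bounded in $L^1$ uniformly in $\alpha\le1$. The second term is therefore $O(k^{-3})$, uniformly in $\alpha\le1$. So (11) is positive for all $k\ge k_0$, where $k_0$ is an absolute constant.

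As $\alpha\to0$, we have $y\to\vartheta'$ in $L^1$. For each of the finitely many $k<k_0$, (11) thus tends to
$$1+\int\vartheta'(v)\cos kv\,dv=\int|\vartheta'(v)|(1-\cos kv)\,dv>0.$$
Hence all the coefficients are positive once $\alpha$ is small enough. ∎
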